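# When a Single Agnostic Proxy Identifies Heterogeneous Causal Effects in a Linear Non-Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu showed that one proxy of a latent confounder, with unknown causal links to the treatment and the outcome, can identify a causal effect in a linear non-Gaussian model. That effect is the same for every unit. We allow it to depend arbitrarily on the confounder.

The treatment and the proxy remain linear in a scalar confounder, with independent non-Gaussian sources that satisfy a regularity condition. The outcome is restricted only through its mean, which is affine in the treatment and the proxy at each value of the confounder. Suppose that the outcome does not cause the proxy, and that the treatment and proxy noises avoid an explicit exceptional class. Laplace, logistic and all bounded continuous laws avoid it. Then the average effect and the distribution of confounder-specific effects are identified without knowledge of the graph, except in one degenerate case that leaves at most two candidates. Non-Gaussianity alone is insufficient: with exponential noise, even the sign of the average effect can be unidentifiable.

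Under further conditions we identify all moments of the unit-level effect, and we allow the outcome to cause the proxy.

## 1 Introduction

Non-Gaussianity can replace exclusion restrictions. Li and Liu [1] make this point with an *agnostic* proxy Z of a latent confounder L. The proxy may cause the treatment T, cause the outcome O, or be caused by either, and the analyst does not know which. If all equations are linear with constant coefficients, the effect of T on O is identifiable exactly when T is not a parent of Z.

Constant coefficients are hard to defend in the settings that motivate proxies. In the example of [1], the confounder is a student's motivation. Motivation plausibly changes both how often the student attends class and how much the student gains from attending. Standard methods for such correlated heterogeneity need a valid instrument [2, 3], and estimands built on non-Gaussianity can lose their causal meaning once linearity fails [4]. The independence constraints of [1] cancel a source by a fixed linear combination that involves O, and under heterogeneity no such combination need exist.

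We show that homogeneous effects are not needed. We keep linear equations for T and Z, which we call the *design*, and assume about the outcome only that

$$\mathbb E[O\mid do(T=t,Z=z),\,L=l]=b(l)\,t+c(l)\,z+v(l)$$

for unknown functions b, c, v. Under the assumptions of Sec. 2, which exclude the edge O → Z, we prove the following.

- If T is not a parent of Z and the treatment noise is not exceptional, the distribution of confounder-specific effects is identifiable (Thm. 2).
- If T is a parent of Z and the proxy noise is not exceptional, the same holds unless the model is degenerate in an explicit sense. The counterexamples of [1] for these graphs are degenerate (Thm. 3).
- Some exceptions beyond the Gaussian law are unavoidable (Thm. 7).

These results place no genericity, completeness or range condition on the heterogeneity. They rest on a substitute for the Darmois–Skitovich theorem (Thm. 1), obtained by analysing a functional equation of addition type.

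Sec. 4 has two extensions. The first identifies all moments of the unit-level effect, when T is not a parent of Z, all moments are finite, and the noise meets a different condition. The second admits O → Z under a generic condition on eighth-order cumulants.

## 2 Preliminary

**§ Model**

We observe (T, O, Z), generated by

$$T=a_{TZ}Z+a_{TL}L+\epsilon_T,\qquad Z=a_{ZT}T+a_{ZL}L+\epsilon_Z,\qquad O=F(T,Z,L,\epsilon_O),\tag{1}$$

where $a_{TZ}a_{ZT}=0$. The variables $L,\epsilon_T,\epsilon_Z,\epsilon_O$ are independent. The first three are real, and $\epsilon_O$ may take values in any space. This covers the six structures of [1] that lack the edge O → Z.

**Assumption 1.** The direct and total effects of L on T and Z are nonzero. That is, none of $a_{TL}$, $a_{ZL}$, $a_{TL}+a_{TZ}a_{ZL}$ and $a_{ZL}+a_{ZT}a_{TL}$ vanishes.

**Assumption 2.** $L,\epsilon_T,\epsilon_Z$ are centered, nonconstant and non-Gaussian, with finite variance. Their characteristic functions are real-analytic on $\mathbb R\setminus\{0\}$.

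**Assumption 3.** $\mathbb E F(t,z,l,\epsilon_O)=b(l)t+c(l)z+v(l)$. The variables $b(L)$ and $c(L)$ are square integrable, and $v(L)$ and $O$ are integrable.

**Remark 1.** The analyticity in Asmp. 2 holds for every law with exponentially decaying tails, and for Student laws. Asmp. 3 includes $O=BT+CZ+V$ for any square-integrable vector $(L,B,C,V)$ independent of $(\epsilon_T,\epsilon_Z)$. It also permits heteroskedastic and non-additive outcome noise.

The total effect of T on O among units with $L=l$, and the average effect, are

$$\tau(l)=b(l)+a_{ZT}\,c(l),\qquad \bar\tau=\mathbb E\,\tau(L).$$

Two models that satisfy Asmps. 1–3 are *equivalent* if they give (T, O, Z) the same law. Their graphs may differ. A quantity is *identifiable* if it is the same in every model equivalent to the true one.

**§ Exceptional noise**

An *exponential polynomial* is a finite sum $\sum_jP_j(s)e^{\lambda_js}$ with complex polynomials $P_j$ and complex $\lambda_j$.

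**Definition 1.** A meromorphic function f on $\mathbb C$ is *exceptional* if it has one of the following types, where E is an exponential polynomial.

- (i) $f(s)=E(s)/(s-\lambda)$.
- (ii) $f(s)=E(s)/(e^{\kappa s}-\rho)$ with $\kappa\rho\ne0$.
- (iii) The translates of f by some lattice of rank two span a finite-dimensional space.

A random variable with characteristic function φ is *exceptional* if $\varphi'/\varphi$ agrees with an exceptional function on some open interval.

**Remark 2.** This property is invariant under shifts and rescalings. Gaussian, Poisson and gamma laws have type (i). Binomial, negative binomial and hyperbolic secant laws have type (ii). The discrete Gaussian has type (iii). Sec. 6 lists laws that are not exceptional.

**§ Two classical theorems**

**Uniqueness of directions** [5, Ch. 10; 6]. *Let $AS$ and $A'S'$ have the same law, where each of S and S′ has independent, nonconstant, non-Gaussian coordinates. Suppose that neither matrix has a zero column or two proportional columns. Then A and A′ have the same columns up to order and scale.*

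**Briot–Bouquet theorem** (see [7]). *Let U be meromorphic on $\mathbb C$, with $P(U,U')=0$ for a nonzero polynomial P with constant coefficients. Then U is rational, a rational function of some $e^{\kappa x}$, or elliptic.*

## 3 Main Results

Put $X=(T,Z)$ and

$$S_T=\epsilon_T/a_{TL},\qquad S_Z=\epsilon_Z/a_{ZL},\qquad S_L=-L,$$

$$d_T=a_{TL}(1,a_{ZT}),\qquad d_Z=a_{ZL}(a_{TZ},1),\qquad d_L=-d_T-d_Z.$$

Then

$$X=d_TS_T+d_ZS_Z+d_LS_L.\tag{2}$$

The three vectors are pairwise non-parallel and sum to zero. Observing X is therefore the same as observing the differences of the three sources. Asmp. 3 gives

$$m(S):=\mathbb E[O\mid S]=\theta(S_L)S_T+\gamma(S_L)S_Z+\omega(S_L),\tag{3}$$

where $\theta(S_L)=a_{TL}\tau(L)$, $\gamma(S_L)=a_{ZL}(a_{TZ}b(L)+c(L))$ and $\omega(S_L)=\mathbb E[O\mid L]$.

### 3.1 High-level Intuition

Suppose that the design is known. Then $\Delta=S_T-S_Z$ is observed and is independent of L. When the moments exist, (3) yields

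$$\mathrm{Cum}(O,\underbrace{\Delta,\dots,\Delta}_{n})=a_{TL}\bar\tau\,C_{n+1}(S_T)+(-1)^n\,\mathbb E[\gamma(S_L)]\,C_{n+1}(S_Z),$$

where $C_n$ is the n-th cumulant. Two values of n typically determine $\bar\tau$.

The difficulty is that the design is unknown. When T and Z are adjacent, their joint law does not reveal which of two sources is the confounder. Each choice offers three free functions with which to fit $\mathbb E[O\mid X]$. We must exclude the possibility that both choices fit and give different effects. After a Fourier transform, two fits produce an identity

$$f(x+y)\,[U(x)-W(y)]=\sum_{j=1}^rp_j(x)q_j(y),\tag{4}$$

where $f=\varphi'/\varphi$ belongs to the third source. We show that (4), with $U-W$ not identically zero, forces f to be exceptional, whatever the other functions are.

### 3.2 Detailed Analysis

**§ A substitute for the Darmois–Skitovich theorem**

**Theorem 1.** *Let $S_1,S_2,S_3$ be independent and integrable, with characteristic functions that are real-analytic on $\mathbb R\setminus\{0\}$. Suppose that $S_1$ is not exceptional. Let*

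$$Y=S_1\,[\theta(S_2)-\eta(S_3)]+\sum_{j=1}^r\alpha_j(S_2)\beta_j(S_3),$$

*where all the functions are integrable. If $\mathbb E[Y\mid S_1-S_2,\,S_1-S_3]=0$, then $\theta(S_2)$ and $\eta(S_3)$ equal the same constant and $Y=0$, almost surely.*

**§ Flexibility**

The first case includes proxies that cause the treatment, the outcome, or both.

**Theorem 2.** *Let Asmps. 1–3 hold. If T is not a parent of Z and $\epsilon_T$ is not exceptional, then the joint law of $(T,Z,\tau(L))$ is identifiable. In particular, $\bar\tau$ is identifiable.*

The second case includes mediators.

**Definition 2.** A model is *degenerate* if $c(L)$ is constant and both $\tau(L)$ and $\mathbb E[O\mid L]$ are affine in L.

**Theorem 3.** *Let Asmps. 1–3 hold. Suppose that T is a parent of Z and $\epsilon_Z$ is not exceptional.*

1. *If the model is not degenerate, the joint law of $(T,Z,\tau(L))$ is identifiable.*
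2. *If it is degenerate, and $\mathbb E[O\mid L]$ has slope $m_{OL}$, then the average effects of the equivalent models form exactly the set $\{\bar\tau,\ m_{OL}/a_{TL}\}$.*

For instance, take $O=(\beta_0+\beta_1L)T+a_{OL}L+\epsilon_O$. If $\beta_1\neq0$, then $\mathbb E[O\mid L]$ is quadratic, so the model is not degenerate unless L has only two values. An interaction thus resolves a structure that is unidentifiable with constant effects.

**§ Uncertainty**

Thms. 2 and 3 do not presume a known graph, because the data leave at most two readings of the design.

**Proposition 1.** *Under Asmps. 1 and 2, the law of X determines the three vectors in (2) and the laws of their sources, up to order and a common rescaling. A vector on the first coordinate axis must be $d_T$, and a vector on the second must be $d_Z$. Hence the law of X determines the existence and direction of an edge between T and Z. The only remaining ambiguity is the exchange of $S_L$ with $S_Z$ when Z → T, or of $S_L$ with $S_T$ when T → Z.*

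**§ Identification algorithm**

> **Algorithm 1.** *Input:* the law of (T, O, Z).
> 1. Recover the vectors and source laws in (2).
> 2. List the one or two assignments of roles allowed by Prop. 1.
> 3. For each assignment, seek a function m of the form (3), with integrable coefficients, such that $\mathbb E[m(S)\mid X]=\mathbb E[O\mid X]$. If there is one, record $\mathbb E\theta(S_L)$ divided by the first coordinate of $d_T$.
> 4. Return the set of recorded values.

**Theorem 4.** *Under the hypotheses of Thm. 2 or Thm. 3, Alg. 1 returns exactly the set of average effects of the equivalent models.*

## 4 Extensions

### 4.1 Unit-level Effects and Nonlinear Responses

The function τ averages over units that share a value of L. Here we go beyond averages, and also allow curvature in t and interactions with z. In this subsection the following assumption replaces Asmp. 3, for the true model and its rivals.

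**Assumption 3′.** $F(t,z,L,\epsilon_O)$ is a polynomial in (t, z) of bounded but unknown degree. Its random coefficients, and $L,\epsilon_T,\epsilon_Z$, have moments of all orders.

Write O(t) for the outcome under $do(T=t)$.

**Theorem 5.** *Let Asmps. 1, 2 and 3′ hold, and suppose that T is not a parent of Z. Let φ be the characteristic function of $\epsilon_T$.*

1. *If the Taylor series of φ at 0 satisfies no algebraic differential equation, then $\mathbb E[O(t)^k]$ is identifiable for all t and k.*
2. *Among models with $O=BT+CZ+V$, every moment of the unit-level effect B is identifiable if φ is as in part 1, or is rational with at least two distinct poles.*

In part 2, the law of B is identifiable whenever its moments determine it, for example when B is bounded. This includes the proportion $P(B<0)$ of units whose outcome the treatment lowers.

The condition in part 1 holds if the cumulants of $\epsilon_T$ generate a field of infinite transcendence degree over $\mathbb Q$. Indeed, by Hurwitz's recurrence, the coefficients of a differentially algebraic series lie in a finitely generated field [8]. It also holds for Gumbel noise, by Hölder's theorem on the gamma function. Laplace noise satisfies the second condition in part 2.

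### 4.2 Proxies Caused by the Outcome

Enlarge the model class by allowing a term $a_{ZO}O$ in the equation of Z, provided that $a_{TZ}=0$ and F does not depend on z. All eight structures of [1] are now present. Write $C_{i,j}$ for joint cumulants.

**Assumption 4.** (T, O, Z) has finite eighth moments. For no $x\ne a_{ZO}$ is the sequence $C_{8-j,j}(T,Z-xO)$, $j=0,\dots,7$, of the form $\sum_{i=1}^3w_i\nu_i^{\,j}$ with real $w_i,\nu_i$.

**Theorem 6.** *If the true model also satisfies Asmp. 4, then $a_{ZO}$ is identifiable, and Thms. 2 and 3 hold in the enlarged class.*

App. D shows that Asmp. 4 is generic in the moments, and that it cannot simply be dropped.

## 5 Related Work

The closest work is [1], which builds on single-proxy results for known graphs [9, 10]. Those papers have constant effects. So do the instrument-free analysis of [11] and the analysis of nonlinear confounding in [12]. Thm. 3(2) uses the exchange of sources behind the counterexamples of [1]. The residual Δ underlies the cross-moment method of [9].

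Nonparametric proxy methods allow heterogeneous effects but need other information. They use two proxies with specified exclusions [13], a known proxy mechanism [14, 15], or a deterministic outcome [16]. Mixture methods use a categorical confounder with several conditionally independent views [17]. Correlated random coefficient models, including polynomial ones, are identified with instruments in [2, 3].

If Z is known to share no edge with T or O, the conclusion of Thm. 2 follows from standard deconvolution. Our recovery of the source laws is Kotlarski's argument [18], and dividing a transformed regression by characteristic functions is a standard device for measurement error [19]. The new difficulties are that both measurement errors may affect the outcome, and that the roles of the sources are unknown.

The Meixner laws in Remark 2 also arise in the quadratic regression problem of Laha and Lukacs [20]. Equations related to (4), with a two-term numerator, are solved in [21]. The continuation step in Lem. 2 adapts Weierstrass's doubling argument for addition theorems.

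## 6 Examples

**Proposition 2.** *The following laws are not exceptional: every bounded law with infinite support; the Laplace, logistic and Gumbel laws; and Student laws whose degrees of freedom exceed 2 and are not an odd integer.*

This includes both noise families in the main experiments of [1]. The next result shows that "not exceptional" cannot be weakened to "non-Gaussian" in Thm. 2.

**Theorem 7.** *There are two equivalent models satisfying Asmps. 1–3, both with Z → T and centered exponential treatment noise, whose average effects are $1/4$ and $-1/4$.*

## 7 Conclusion

In a linear non-Gaussian design with non-exceptional noise, one agnostic proxy can identify effects that depend arbitrarily on the confounder. Heterogeneity enlarges the class of harmful noise laws beyond the Gaussian. It can also remove the ambiguity caused by an edge from the treatment to the proxy.

**Limitations.** The design is linear in one scalar confounder. We do not prove that every exceptional law causes a failure. Our theorems do not subsume those of [1], which need no analyticity and cover exceptional noise within the constant-effect class. All results concern population distributions, and we give no estimation theory or experiments.

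## A Important Lemmas

**Lemma 1** (Levi-Civita). *Let g be analytic. If the functions $x\mapsto g(x+y)$, with x and y ranging over open intervals, span a finite-dimensional space, then g is an exponential polynomial.*

*Proof.* A finite-dimensional space of functions is closed under pointwise limits. It therefore contains $x\mapsto g^{(n)}(x+y)$ for every n. So g satisfies a linear differential equation with constant coefficients. □

**Lemma 2.** *Let f be holomorphic near 0. Let $U,W,p_j,q_j$ be continuous complex functions on $I=(-\delta,\delta)$, with $U(x)\ne W(y)$ for all $x,y\in I$. If (4) holds on $I^2$, then f extends to an exceptional function.*

*Proof.* Exponential polynomials have type (i), so assume that f is not one. Shrink δ so that f is holomorphic on $|s|<R_0$ with $R_0>3\delta$. Take r minimal, so that the $p_j$ are linearly independent, as are the $q_j$. Write $D=U(x)-W(y)$, and let N be the right side of (4).

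**Step 1: all the functions are meromorphic on $\mathbb C$.** By Lem. 1, there are $y_0,\dots,y_r\in I$ for which the functions $f(\cdot+y_i)$ are linearly independent. Choose $(k_0,\dots,k_r)\ne0$ with $\sum_ik_iq_j(y_i)=0$ for every j. Then (4) gives

$$U(x)\sum_ik_if(x+y_i)=\sum_ik_iW(y_i)f(x+y_i).$$

The sum on the left is not identically zero. So U belongs to the field generated by the translates $f(\cdot+y)$, $y\in I$.

Next evaluate (4) at r values of y for which the matrix of values of the $q_j$ is invertible. This puts each $p_j$ in the same field. By symmetry, the field also contains W and each $q_j$.

Suppose that f is meromorphic on $|s|<R$, where $R\ge R_0$. Then all these functions are meromorphic on $|x|<R-\delta$. The formula $f(2x)=N(x,x)/D(x,x)$ extends f to the radius $2R-2\delta>R+\delta$. Iterating proves the claim, and (4) then holds on $\mathbb C^2$ by the identity theorem.

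Moreover, U is not constant. Otherwise, dividing (4) by D would contradict Lem. 1.

**Step 2: the ideal of denominators.** Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C$. Let $\mathcal R\cong\mathcal M\otimes_{\mathbb C}\mathcal M$ be the ring of finite sums $\sum p(x)q(y)$ with $p,q\in\mathcal M$. Put

$$J=\{H\in\mathcal R:\ f(x+y)H\in\mathcal R\}.$$

This is an ideal containing D, and it is proper by Lem. 1. It is stable under $\partial_x-\partial_y$, because this operator annihilates $f(x+y)$.

Let $\mathcal K$ be the set of $g\in\mathcal M$ such that $g(x)-\tilde g(-y)\in J$ for some $\tilde g\in\mathcal M$. Nonzero functions of one variable are units of $\mathcal R$. Hence $\tilde g$ is unique, $\mathcal K$ is a field, and $g\mapsto\tilde g$ is a field embedding that fixes $\mathbb C$.

Applying $\partial_x-\partial_y$ shows that $\mathcal K$ is closed under differentiation and that the embedding commutes with it. Also $U\in\mathcal K$, with $\tilde U(t)=W(-t)$.

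**Step 3: U and U′ are algebraically dependent.** Suppose not. Then $\tilde U$ and $\tilde U'$ are also algebraically independent. The subring

$$\mathcal R_0=\mathbb C\big(U(x),U'(x)\big)\otimes_{\mathbb C}\mathbb C\big(\tilde U(-y),\tilde U'(-y)\big)$$

is then a localization of a polynomial ring in four variables. So it has unique factorization, and its elements D and $D_1=U'(x)-\tilde U'(-y)$ are coprime.

Since $D_1\in J$, the function $N_1=f(x+y)D_1$ lies in $\mathcal R$, and $DN_1=D_1N$. The ring $\mathcal R$ is a free $\mathcal R_0$-module. Comparing coordinates in a basis shows that D divides every coordinate of N. Thus $f(x+y)=N/D\in\mathcal R$, contrary to Lem. 1.

**Step 4: the three types.** Let $P(U,U')=0$ with P irreducible. Since U is not constant, P involves its second argument, and $\partial_2P$ vanishes at only finitely many points of the curve $P=0$. Near any other point of the curve, the equation has the form $U'=h(U)$ with h holomorphic. This gives the following uniqueness property.

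(∗) Two meromorphic solutions whose pairs (value, derivative) pass through the same such point are translates of each other.

By the Briot–Bouquet theorem, U is rational, rational in an exponential, or elliptic.

In the first two cases, write U as a rational function of w, where $w=x$ or $w=e^{\kappa x}$. In the second case, choose κ so that the periods of U are exactly the multiples of $2\pi i/\kappa$. By (∗), two generic points with the same $(U,U')$ differ by a period of U, and so have the same w. The rational map $w\mapsto(U,U')$ is therefore generically injective. Hence $w\in\mathbb C(U,U')\subseteq\mathcal K$.

- If $w=x$, then $\tilde w'=1$, so $\tilde w(t)=t+\lambda$ and $x+y-\lambda\in J$. By Lem. 1, $(s-\lambda)f(s)$ is an exponential polynomial. This is type (i).
- If $w=e^{\kappa x}$, then $\tilde w'=\kappa\tilde w$, so $\tilde w(t)=\rho e^{\kappa t}$ with $\rho\ne0$. Multiplying $w(x)-\tilde w(-y)$ by $e^{\kappa y}$ gives $e^{\kappa(x+y)}-\rho\in J$. Lem. 1 yields type (ii).

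Finally, let U be elliptic with period lattice Λ. The map $(U,U')$ covers all but finitely many points of the curve $P=0$, and $(\tilde U,\tilde U')$ is a nonconstant map into that curve. By (∗), $\tilde U$ is a translate of U. So W is also Λ-periodic. For $h\in\Lambda$,

$$f(x+y+h)\,D=\sum_jp_j(x+h)q_j(y)=\sum_jp_j(x)q_j(y+h).$$

A tensor with both representations lies in the span of the $r^2$ products $p_i(x)q_j(y)$. Hence the translates $f(\cdot+h)$ span a space of dimension at most $r^2$. This is type (iii). □

## B Proof of Theoretical Results in Sec. 3.2

**Proof of Theorem 1.** Let φ be the characteristic function of $S_1$. For a function g of $S_2$, put $\hat g(x)=\mathbb E[g(S_2)e^{-ixS_2}]$, and let $\chi_2(x)=\mathbb Ee^{-ixS_2}$. Use the same notation for $S_3$, with argument y.

The variable $(x+y)S_1-xS_2-yS_3$ is a function of the two differences. Multiplying Y by $e^{i((x+y)S_1-xS_2-yS_3)}$ and taking expectations gives

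$$-i\varphi'(x+y)\big[\hat\theta(x)\chi_3(y)-\chi_2(x)\hat\eta(y)\big]+\varphi(x+y)\sum_j\hat\alpha_j(x)\hat\beta_j(y)=0.\tag{5}$$

By analyticity, the real zeros of $\varphi,\chi_2,\chi_3$ are isolated. Put $U=\hat\theta/\chi_2$ and $W=\hat\eta/\chi_3$ where these are defined.

Suppose that $U(x_0)\ne W(y_0)$ at some point. By continuity, we may assume that $x_0+y_0\ne0$ and $\varphi(x_0+y_0)\ne0$. Dividing (5) by $-i\varphi\chi_2\chi_3$ gives (4) near $(x_0,y_0)$, with $f=\varphi'/\varphi$. The three types are invariant under translation, so Lem. 2 makes $S_1$ exceptional. This is a contradiction.

Hence U and W equal one constant k. By continuity and Fourier uniqueness, $\theta(S_2)=\eta(S_3)=k$ almost surely. Now (5) gives $\sum_j\hat\alpha_j(x)\hat\beta_j(y)=0$ on a dense set, and so everywhere. Thus $\sum_j\alpha_j(S_2)\beta_j(S_3)=0$ almost surely. □

**Proof of Proposition 1.** By uniqueness of directions, two designs with the same law have the same three directions. Three vectors with these directions and sum zero are unique up to a common factor. After rescaling the confounder of the second design, the vectors therefore coincide.

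Near 0, let $\psi_j$ be the difference between the log characteristic functions of the two j-th sources. Then

$$\psi_1(x)+\psi_2(y)+\psi_3(-x-y)=0.$$

Differentiating gives $\psi_1'(x)=\psi_3'(-x-y)=\psi_2'(y)$, so these derivatives are constant. They vanish because the sources are centered. The characteristic functions thus agree near 0, and by Asmp. 2 they agree everywhere.

By Asmp. 1, $d_L$ lies on neither axis. The vector $d_T$ is never on the second axis, and it is on the first exactly when $a_{ZT}=0$. The vector $d_Z$ is never on the first axis, and it is on the second exactly when $a_{TZ}=0$. The remaining claims follow. □

By Prop. 1, equivalent models can be built on the same sources S, with the same X. Their regression functions then satisfy $\mathbb E[m-m'\mid X]=0$.

Define the *pivot* to be $S_T$ if $a_{ZT}=0$, and $S_Z$ otherwise. It has the same role in every allowed assignment.

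**Lemma 3.** *Suppose that the pivot is not exceptional. Let m be the true regression function. Let m′ have the form (3), with integrable coefficients, for an allowed assignment, and let $\mathbb E[m-m'\mid X]=0$. Then $m=m'$ almost surely, and their coefficients of the pivot agree. If the assignments differ, that coefficient is constant.*

*Proof.* Take the pivot as $S_1$. In each of m and m′, its coefficient is a function of one other source. The remaining terms are products of functions of $S_2$ and $S_3$. So Thm. 1 applies to $Y=m-m'$. When the assignments coincide, take $\eta=0$. □

**Proof of Theorem 2.** The pivot is $S_T$. By Lem. 3, its coefficients $a_{TL}\tau(L)$ and $a'_{TL}\tau'(L')$ agree almost surely. Both $a_{TL}$ and $a'_{TL}$ are the first coordinate of $d_T$. Hence $(X,\tau(L))=(X,\tau'(L'))$ almost surely. □

**Proof of Theorem 3.** The pivot is $S_Z$, and Lem. 3 gives $m=m'$. Suppose first that the assignments coincide. Since $S_T$ is nonconstant and independent of the other sources, its coefficients agree. So $\tau(L)=\tau'(L')$.

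Suppose next that the assignments differ. Then $\gamma=a_{ZL}c(L)$ is constant, and

$$\theta(S_L)S_T+\omega(S_L)=\theta'(S_T)S_L+\omega'(S_T)\quad\text{almost surely}.$$

By Fubini's theorem, we can fix two distinct values of $S_T$ at which this holds for almost every $S_L$. Solving the two equations shows that θ and ω are affine. So the model is degenerate, which proves part 1.

In a degenerate model,

$$m=kS_TS_L+a_{TL}\bar\tau\,S_T-m_{OL}S_L+\gamma S_Z+\omega_0\tag{6}$$

for constants $k,\gamma,\omega_0$. Under the exchanged assignment, the treatment source is $S_L$. Its coefficient has mean $-m_{OL}$, and its vector has first coordinate $-a_{TL}$. So the only other possible average effect is $m_{OL}/a_{TL}$.

It remains to realize this value. Modify F on a null set of values of l, so that (6) holds identically. Put

$$L'=-S_T,\qquad \epsilon_T'=a_{TL}L,\qquad a'_{TL}=-a_{TL},\qquad a'_{ZT}=a_{ZT}+a_{ZL}/a_{TL},$$

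$$F'(t,z,l',e)=F(t,z,\ l'+t/a_{TL},\ e),$$

and keep $a_{ZL},\epsilon_Z,\epsilon_O$. Substitution shows that this model generates the same (T, O, Z). It satisfies Asmps. 1 and 2, since $a_{ZL}+a'_{ZT}a'_{TL}=-a_{ZT}a_{TL}\ne0$.

For fixed $L'$, expression (6) is affine in $(S_L,S_Z)$, and hence in (t, z). Its slopes are affine in $L'$ and its intercept is at most quadratic. So Asmp. 3 holds too. □

**Proof of Theorem 4.** The true assignment passes step 3, and by Lem. 3 any solution in that step equals m. In the setting of Thm. 2, each solution therefore records $\bar\tau$.

In the setting of Thm. 3, the preceding proof shows that the exchanged assignment has a solution exactly when the model is degenerate. It then records $m_{OL}/a_{TL}$. □

## C Extension 1: Unit-level Effects and Nonlinear Responses

**Proof of Theorem 5.** Build two equivalent models on the same sources. They share $S_T$, and we call the other sources $S_2,S_3$. The hypotheses on φ are invariant under rescaling, so let φ now belong to $S_T$.

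Fix k. Expanding the polynomial $F^k$ gives a finite sum

$$\mathbb E[O^k\mid S]=\sum_nS_T^n\,G_n(S_2,S_3).$$

Each $G_n$ is a finite sum of products of a function of $S_2$ and a function of $S_3$, all with finite moments of every order. Define $G_n'$ likewise for the second model. Let $H_n$ be the Taylor series at the origin of

$$(-i)^n\,\mathbb E\big[(G_n-G_n')e^{-ixS_2-iyS_3}\big].$$

As in (5), we obtain the formal identity

$$\sum_n\varphi^{(n)}(x+y)\,H_n(x,y)=0.\tag{7}$$

Each $H_n$ lies in the subring $\mathcal Q=\mathbb C((x))\otimes_{\mathbb C}\mathbb C((y))$ of the fraction field of $\mathbb C[[x,y]]$.

*Part 1.* Suppose that some $H_n$ is nonzero, and let N be the largest such index. Let $\mathcal F$ be the field generated over $\mathbb C((y))$ by the finitely many series in x that occur in the $H_n$, together with $\varphi^{(n)}(x+y)$ for $n<N$.

By (7), $\mathcal F$ contains $\varphi^{(N)}(x+y)$. So it is stable under $\partial_y$ and contains every $\varphi^{(n)}(x+y)$. Since $\mathcal F$ has finite transcendence degree over $\mathbb C((y))$, these series satisfy a nonzero polynomial relation with coefficients in $\mathbb C[[y]]$.

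Substitute $x=s-y$ and extract the lowest power of y in those coefficients. The result is an algebraic differential equation for $\varphi(s)$, a contradiction.

Thus all $H_n$ vanish. Equivalently, $G_n-G_n'$ is orthogonal to every polynomial in $(S_2,S_3)$.

Because T is not a parent of Z, the intervention $do(T=t)$ amounts to replacing $S_T$ by the affine function $\ell_t(S_2,S_3)$ that makes the first coordinate of (2) equal to t. This function is the same in both models. Hence

$$\mathbb E[O(t)^k]=\sum_n\mathbb E[\ell_t^nG_n]=\sum_n\mathbb E[\ell_t^nG'_n]=\mathbb E[O'(t)^k].$$

*Part 2.* Under the first condition, $\mathbb EB^k$ is identified as the coefficient of $t^k$ in $\mathbb E[O(t)^k]$.

Now let φ be rational. The sum (7) ends at $n=k$. Each of $G_k=a_{TL}^k\mathbb E[B^k\mid L]$ and $G_k'$ depends on a single source. So $H_k$ is a unit of $\mathcal Q$ times $U(x)-W(y)$, for power series U and W with

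$$U(0)-W(0)=\mathbb EB^k-\mathbb EB'^k.$$

Let λ be a pole of φ. For $n<k$, the rational function $\varphi^{(n)}/\varphi^{(k)}$ vanishes at λ. Divide (7) by $\varphi^{(k)}(x+y)$, and clear denominators with a polynomial in $x+y$ that is nonzero at λ. This shows that

$$U(x)-W(y)\in(x+y-\lambda)\mathcal Q.$$

Map $\mathcal Q$ to $\mathbb C((x))\otimes_{\mathbb C(x)}\mathbb C((y))$, where x acts on the second factor as $\lambda-y$. The map annihilates $x+y-\lambda$, so $U\otimes1=1\otimes W$. In a tensor product over a field, this forces $U\in\mathbb C(x)$ and $W(y)=U(\lambda-y)$.

Two distinct poles make the rational function U periodic, and hence constant. Then $W=U$, so $\mathbb EB^k=\mathbb EB'^k$. □

## D Extension 2: Proxies Caused by the Outcome

**Proof of Theorem 6.** In any model of the enlarged class, put $Z^*=Z-a_{ZO}O$. Then $(T,O,Z^*)$ follows (1), with the same τ. By (2),

$$C_{8-j,j}(T,Z^*)=\sum_{i=1}^3C_8(S_i)\,d_{i1}^{\,8-j}d_{i2}^{\,j}.$$

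Terms with $d_{i1}=0$ vanish for $j\le7$, and the other terms are geometric in j. By Asmp. 4, every equivalent model must therefore have the true value of $a_{ZO}$.

All equivalent models then give $(T,O,Z^*)$ the same law, so Thms. 2 and 3 apply. The exchanged model in Thm. 3(2) stays in the enlarged class, because F′ is free of z whenever F is. □

**§ Asmp. 4 is generic**

Fix all moments of $(T,O,Z^*)$ up to order eight, except $\mu_6=\mathbb E[T^2O^6]$ and $\mu_7=\mathbb E[TO^7]$. Let $\delta=x-a_{ZO}\ne0$. Entries $0,\dots,5$ of the sequence in Asmp. 4 do not involve these two moments. Entries 6 and 7 are $\delta^6\mu_6$ and $-\delta^7\mu_7$, plus terms that do not involve them.

By Vandermonde's determinant, a sum of three geometric sequences is determined by its first six entries. So each δ excludes at most one pair $(\mu_6,\mu_7)$. The excluded pairs form a semialgebraic set of dimension at most one, which has Lebesgue measure zero. Constant-coefficient models without the edge Z → T belong to the excluded set.

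**§ Asmp. 4 cannot simply be dropped**

Let all four sources be independent standard Laplace variables, and let

$$T=L+\epsilon_T,\qquad O=T+L+\epsilon_O,\qquad Z=O+L+\epsilon_Z.$$

The effect is 1, and T is not a parent of Z.

Put $N=\epsilon_O+\epsilon_Z$. Then $Z=T+2L+N$ and $\mathbb E[\epsilon_O\mid N]=N/2$. Generating O from its conditional law given (T, Z, L) yields an equivalent degenerate model of the form (1), with T → Z. The exchange in the proof of Thm. 3 turns it into an equivalent model with average effect 2.

## E Proof of Theoretical Results in Sec. 6

**Proof of Proposition 2.** Call $h\ne0$ a *step* of f if the functions $f(\cdot+nh)$, $n\in\mathbb Z$, span a finite-dimensional space. In type (ii), every nonzero multiple of $2\pi i/\kappa$ is a step, and this includes the difference of any two distinct poles. In type (iii), every nonzero lattice vector is a step.

Translation by a step is invertible on that space. So the residues of f along a progression $\lambda+h\mathbb Z$ satisfy a linear recurrence of some order d, and any d consecutive terms determine the whole two-sided sequence.

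In type (iii), one nonzero residue therefore forces a pole in every $d\times d$ block of a lattice coset, for some d. The disc of radius R then contains at least a constant times $R^2$ poles for large R. Consequently, an exceptional function with at least two poles, all simple, and with O(R) poles in that disc, must have type (ii).

*Laplace, logistic and Gumbel laws.* Up to location and scale, φ is $1/(1+s^2)$, $\pi s/\sinh\pi s$ or $\Gamma(1-is)$. Only type (ii) is possible for $f=\varphi'/\varphi$. Along the progression through two nearest poles, the residues are eventually constant but not constant. Their successive differences obey the recurrence and eventually vanish, so they vanish identically. This is a contradiction.

*Bounded laws with infinite support.* Here φ is entire of exponential type. It is not an exponential polynomial, since $P(d/ds)\varphi=0$ would imply $P(iS)=0$ almost surely. By Hadamard's theorem it has infinitely many zeros. By Jensen's formula, O(R) of them lie in the disc of radius R, counted with multiplicity. So only type (ii) is possible.In that case the zeros lie in $\lambda+(2\pi i/\kappa)\mathbb Z$. Their multiplicities $n_j$ are nonnegative integers that obey the recurrence, and $\sum_{|j|\le R}n_j=O(R)$. Infinitely many windows of d consecutive terms have bounded sum, so two such windows coincide. Thus $(n_j)$ has some period M.

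Then φ has the same zeros as

$$\prod_{j=0}^{M-1}\big(e^{\kappa(s-\lambda)/M}-e^{2\pi ij/M}\big)^{n_j}.$$

By Hadamard's theorem, φ is an exponential polynomial, which is a contradiction.

*Student laws.* With ν degrees of freedom, the expansion of φ at $0^+$ contains a term $s^\nu$, or $s^\nu\log s$ when ν is even. If $\varphi'/\varphi$ extended meromorphically from a half-line, its boundedness near 0 would make it holomorphic there. The restriction of φ to that half-line would then extend holomorphically across 0, which the expansion forbids. □

**Proof of Theorem 7.** Let $E_1,E_3$ be standard exponential variables, and let $S_2$ have density $p(s)=e^{-|s|}/2$, all independent. Put $S_1=E_1-1$, $S_3=E_3-1$ and

$$X=(1,0)S_1+(1,1)S_2+(-2,-1)S_3.$$

Both assignments with $S_T=S_1$ give designs that have Z → T and $a_{TL}=1$, and that satisfy Asmps. 1 and 2.

Define

$$\alpha(s)=\int_0^\infty e^{-2u}p(s+u)\,du,\qquad k=\alpha/p.$$

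Then $\alpha'=2\alpha-p$, $0<k\le1$ and $\mathbb Ek(S_2)=1/2$. Set

$$m=\big(E_3-\tfrac34\big)E_1,\qquad m'=\big(k(S_2)-\tfrac34\big)E_1+k(S_2)E_3.$$

The first function has the form (3) with $S_L=S_3$, and its average effect is $1/4$. The second has that form with $S_L=S_2$, and its average effect is $-1/4$.

On $\{e_1,e_3>0\}$, the product of $m'-m$ with the joint density of $(E_1,S_2,E_3)$ equals

$$(\partial_{e_1}+\partial_s+\partial_{e_3})\big[\alpha(s)\,e_1e_3\,e^{-e_1-e_3}\big].$$

The fibers of X are lines parallel to (1, 1, 1). Along each of them, the bracket vanishes on the boundary of the region and at infinity. Integrating along the fibers gives

$$\mathbb E[m\mid X]=\mathbb E[m'\mid X]=:\bar m(X).$$

To match the full laws, use $\epsilon_O$ to draw a copy $S^*$ from the conditional law of S given X, conditionally independent of S. Define

$$O=m(S)+m'(S^*)-\bar m(X),\qquad O'=m'(S)+m(S^*)-\bar m(X).$$

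In each design, S is a function of X and the confounder, so these are mechanisms of the form (1). Their conditional means given S are m and m′, so Asmp. 3 holds for both. Since S and $S^*$ are exchangeable given X, the pairs (X, O) and (X, O′) have the same law. □
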